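# Solving the Component Retrieval Problem in Time Nearly Linear in the Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a component type is loaded in several feeder slots of a placement machine, a slot has to be chosen for every placement, and these choices affect the makespan. Crama, Flippo, van de Klundert, and Spieksma (1996) formulated this component retrieval problem on a layered PERT/CPM network whose arc lengths obey a Monge-type inequality. They solved it in $O(m^3n^2)$ time for $n$ components and at most $m$ slots per type. For the same network model, with real arc lengths, we give a deterministic $O(m^3n\log n)$ algorithm. For every fixed $m\ge3$, this is optimal among algebraic computation trees.

We also lower the exponent of $m$. If the min-plus product of two real $k\times k$ matrices takes expected time $O(k^\mu)$, where $2<\mu\le3$, then a Las Vegas algorithm solves the problem in expected time $m^\mu n\,2^{O(\sqrt{\log n})}$. A recent result of Alman and Vassilevska Williams allows $\mu=2.998$. Conversely, networks with $n=4$ already encode the detection of a negative triangle in a graph on $m$ vertices.

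**Key Words:** PCB assembly, component retrieval, dynamic programming, min-plus product

## 1. Introduction

Production planning for printed circuit boards is usually divided into several subproblems, including the assignment of feeders to slots and the sequencing of placements (see the survey by Crama, van de Klundert, and Spieksma 2002). If some component type occupies more than one slot, a further decision remains: which slot should serve each placement? This is the *component retrieval problem* (CRP). On a carousel machine, gripping and placing overlap in time and may delay each other, so the effect of one choice can surface much later.

Bard, Clayton, and Feo (1994) proposed a forward recursion for the CRP. Crama et al. (1996) showed that this recursion can miss the optimum, and introduced the network model studied here. Their main result (Theorems 5 and 6) is an $O(|V||A|)$ algorithm for a network with node set $V$ and arc set $A$. For $n$ components and at most $m$ slots per type, the bound is $O(m^3n^2)$. We know of no later improvement. The quadratic growth in $n$ comes from computing a label for every pair of grip nodes.

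The closest other work concerns electric vehicles, since the lead of the gripping process over the placing process behaves like the charge of a battery. Dorfman et al. (2024) compute all-pairs minimum-cost charging plans, in graphs without negative cycles, in time cubic in the number of nodes. Baum et al. (2017) show that state-of-charge profiles have linearly many breakpoints, and Corollary 1 below is analogous. Neither result gives a nearly linear algorithm for the CRP.

Section 2 recalls the model. In section 3, we show that two numbers per node describe the whole trade-off between grip time and place time, and that they determine an optimal solution. Section 4 computes these numbers deterministically in $O(m^3n\log n)$ time (Theorem 1). Its data structure borrows the buffering of Arge (2003) and the idea, familiar from offline dynamic graph algorithms (Eppstein 1994), of contracting the part of a graph that stays fixed over an interval.

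Section 5 reduces the CRP to an expected $n^{1+o(1)}$ operations, each as costly as a min-plus product of order $m$ (Theorem 2). It uses sampling and filtering in the manner of Clarkson (1995) and Karger, Klein, and Tarjan (1995). Combined with the subcubic product of Alman and Vassilevska Williams (2026), this lowers both exponents of $O(m^3n^2)$.

Section 6 proves that $\Omega(n\log n)$ algebraic operations are needed even for $m=3$, and that an exponent of $m$ below 3 requires a subcubic algorithm for negative triangles (Theorem 3). These lower bounds concern the network model. We do not claim them for the particular arc lengths of a given machine.

## 2. The network model

The first two definitions are those of Crama et al. (1996).

**Definition 1 (CRP graph):** A CRP graph $D$ has *place nodes* $p_0,\dots,p_{n+1}$ and disjoint nonempty sets $G_1,\dots,G_n$ of *grip nodes*. Layer $i$ consists of $p_i$ and, for $1\le i\le n$, of $G_i$. Every node is joined to every node of the next layer by an arc of real length $d(\cdot,\cdot)$. For $2\le i\le n$, $u\in G_{i-1}$, and $v\in G_i$,

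$$d(u,p_i)+d(p_{i-1},v)\le d(u,v)+d(p_{i-1},p_i).\tag{1}$$

**Definition 2 (Component retrieval problem):** A *selection* $S$ contains one node of each $G_i$. Let $L[D(S)]$ be the length of a longest path from $p_0$ to $p_{n+1}$ in the subgraph $D(S)$ induced by $S$ and the place nodes. The CRP asks for a selection minimizing $L[D(S)]$.

We write $m=\max_i|G_i|$ and assume $n\ge2$. Additions, subtractions, and comparisons of reals take unit time. All our bounds are in terms of $m$ and $n$; when layer sizes are very uneven, $|V||A|$ may be smaller.

Let $P_i$ be the length of the path $(p_0,\dots,p_i)$. For $v\in G_i$ and $u\in G_{i-1}$, define

$$\begin{aligned}
\pi(v)&=P_{i+1}-d(v,p_{i+1}),\\
c(v)&=P_{i-1}+d(p_{i-1},v)-\pi(v),\\
a(u,v)&=\pi(u)+d(u,v)-\pi(v)\qquad(i\ge2).
\end{aligned}$$

Introduce a dummy set $G_0=\{g_0\}$ with $a(g_0,v)=c(v)$ for $v\in G_1$. Condition (1) says precisely that $a(u,v)\ge c(v)$.

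**Definition 3 (State):** A *state* is a triple $(u,x,y)$, where $u$ belongs to some $G_i$, $x\ge0$, and $y$ is real. Its *successor* at $v\in G_{i+1}$ is $(v,x',y')$, where

$$y'=\max\{y+a(u,v),\ x+c(v)\},\qquad x'=\max\{x,y'\}.\tag{2}$$

The next lemma restates, in convenient coordinates, the slack recursion and the reset property of Crama et al. (1996, Lemmas 2 and 4).

**Lemma 1:** Let $S=\{g_1,\dots,g_n\}$ be a selection, and let $(g_i,x_i,y_i)$ be the states obtained from $(g_0,0,0)$ by taking successors. Then $L[D(S)]=P_{n+1}+x_n$.

*Proof.* Let $t(\cdot)$ denote longest path lengths from $p_0$ in $D(S)$. We check that the numbers $x_i=t(p_{i+1})-P_{i+1}$ and $y_i=t(g_i)-\pi(g_i)$ obey (2). The longest path equations give $x_0=0$, $y_1=c(g_1)$, $x_i=\max\{x_{i-1},y_i\}$, and

$$y_i=\max\{y_{i-1}+a(g_{i-1},g_i),\ x_{i-2}+c(g_i)\}\qquad(i\ge2).$$

Since $c(g_i)\le a(g_{i-1},g_i)$, replacing $x_{i-2}$ by $x_{i-1}=\max\{x_{i-2},y_{i-1}\}$ does not change this maximum. ■

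Thus the CRP is the problem of minimizing $x_n$.

## 3. Profiles and labels

Fix a finite nonempty set of *initial states*, all in one layer. A state is *reachable* if it is initial or is a successor of a reachable state. For the CRP, the only initial state is $(g_0,0,0)$. Other choices will be needed in section 5.

**Definition 4 (Profile and labels):** For real $T$, let

$$f_v(T)=\min\{y: (v,x,y)\text{ is reachable and }x\le T\},$$

with $\min\emptyset=\infty$. The vector function $F_i=(f_v)_{v\in G_i}$ is the *profile* of layer $i$, and its discontinuities are its *jumps*. For a node $v$ beyond the initial layer, let $\lambda_v$ be the least $x$ and $\phi_v$ the least $y$ among the reachable states at $v$. The *labels* of $v$ are $\lambda_v$ and $\rho_v=\phi_v-c(v)$.

Each $f_v$ is a nonincreasing, right-continuous step function, infinite for $T<0$. By (2), both labels are nonnegative and $\phi_v\le\lambda_v$. For $v\in G_i$, put

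$$h_v(T)=\min_{u\in G_{i-1}}\{f_u(T)+a(u,v)\}.\tag{3}$$

**Lemma 2:** For every node $v$ beyond the initial layer,

$$\rho_v=\min\{T:h_v(T)\le T+c(v)\},\tag{4}$$

$$\lambda_v=\min\{T:\max\{h_v(T),\phi_v\}\le T\},\tag{5}$$

$$f_v(T)=\begin{cases}\infty&\text{if }T<\lambda_v,\\ \max\{h_v(T),\phi_v\}&\text{if }T\ge\lambda_v.\end{cases}\tag{6}$$

The maximum in (6) equals $h_v(T)$ when $T<\rho_v$, and equals $\phi_v$ when $T\ge\rho_v$.

*Proof.* Let $T$ and $Y$ be real and $Z=\min\{T,Y\}$. The successor of $(u,x,y)$ at $v$ satisfies $x'\le T$ and $y'\le Y$ exactly when $x\le T$, $x\le Z-c(v)$, and $y+a(u,v)\le Z$. Since $h_v$ is nonincreasing,

$$f_v(T)\le Y\iff h_v(T)\le Z\ \text{ and }\ h_v(Z-c(v))\le Z.$$

Taking $T$ large shows that $\phi_v\le Y$ if and only if $h_v(Y-c(v))\le Y$. This proves (4). It also turns the displayed equivalence into

$$f_v(T)\le Y\iff\max\{h_v(T),\phi_v\}\le\min\{T,Y\},$$

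which proves (5) and (6).

If $T\ge\rho_v$, then $h_v(T)\le h_v(\rho_v)\le\phi_v$. If $T<\rho_v$, then $h_v(T)\ge h_v(T')>T'+c(v)$ for all $T'\in[T,\rho_v)$, and hence $h_v(T)\ge\phi_v$. ■

**Corollary 1:** The profile $F_{i-1}$ determines all subsequent labels and profiles. Every jump of $F_i$ is a jump of $F_{i-1}$ or one of the at most $2m$ labels of layer $i$.

Profiles may therefore have up to order $mn$ jumps, and updating them explicitly would again cost $O(m^3n^2)$. Fortunately, only the labels are needed.

**Lemma 3:** Given all labels for the initial state $(g_0,0,0)$, an optimal selection can be found in $O(m^2n)$ time.

*Proof.* The least possible value of $x_n$ is $T_n=\min_{v\in G_n}\lambda_v$. Set $Y_v=T_n$ for $v\in G_n$. For $i=n,\dots,1$, compute

$$\begin{aligned}
V_i&=\{v\in G_i:\lambda_v\le T_i,\ \phi_v\le Y_v\},\\
T_{i-1}&=\min\{T_i,\ \min_{v\in V_i}\rho_v\},\\
Y_u&=\max_{v\in V_i}\{\min\{Y_v,T_i\}-a(u,v)\}\qquad(u\in G_{i-1}),
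\end{aligned}$$

and let $\mathrm{next}(u)$ attain the last maximum. Note that $\phi_v\le\min\{Y_v,T_i\}$ for all $v\in V_i$. Call a state $(v,x,y)$ of layer $i$ *good* if $x\le T_i$ and $y\le Y_v$.

1. Every layer has a good reachable state; in particular, no $V_i$ is empty. In layer $n$, an optimal state is good. Suppose that $(v,x,y)$ is good and reachable in layer $i\ge1$. Then $v\in V_i$ and $h_v(T_i)\le y\le\min\{Y_v,T_i\}$. If $T_{i-1}=T_i$, let $w=v$. Otherwise, choose $w\in V_i$ with $\rho_w=T_{i-1}$, so that $h_w(T_{i-1})\le\phi_w$. In both cases $h_w(T_{i-1})\le\min\{Y_w,T_i\}$. A reachable state of layer $i-1$ that attains $h_w(T_{i-1})$ is therefore good.

2. If $(u,x,y)$ is good in layer $i-1$, then so is its successor at $v=\mathrm{next}(u)$. Indeed, $x\le T_i$, $y+a(u,v)\le\min\{Y_v,T_i\}$, and $x+c(v)\le\rho_v+c(v)\le\min\{Y_v,T_i\}$.

By 1, the state $(g_0,0,0)$ is good. By 2, following the pointers from $g_0$ gives a selection with $x_n\le T_n$. ■

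## 4. A deterministic $O(m^3n\log n)$ algorithm

We first express the passage from one profile to the next by a small network that depends on $T$. We then show how to evaluate a long chain of such networks when the labels are known. Finally, we extend the method so that it finds the labels as it proceeds.

By duplicating nodes, we may assume that $|G_i|=m$ for $0\le i\le n$. The symbol $\otimes$ denotes the min-plus product: $(A\otimes B)_{ij}=\min_l\{A_{il}+B_{lj}\}$. A *range* is an interval $[\alpha,\omega)$ with $0\le\alpha<\omega\le\infty$.

Let $\mu\in(2,3]$ be such that $k\times k$ min-plus products take $O(k^\mu)$ time. As usual, infinite entries are simulated by large finite ones. Theorem 1 uses only the elementary value $\mu=3$.

### 4.1. Modules

**Definition 5 (Module):** A *module* $M$ is an acyclic digraph with real arc lengths. It has at most $m+2$ *inputs* without entering arcs, equally many *outputs* without leaving arcs, and *inner nodes*. Each inner node has a range, called its *lifetime*, on which it is *alive*. The matrix $M(T)$ contains the input-to-output distances through the inner nodes alive at $T$. A *switch* of $M$ in a range $J$ is an inner node together with an endpoint of its lifetime that is interior to $J$. That endpoint is the *position* of the switch.

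Two modules are *concatenated* by identifying the outputs of the first with the inputs of the second. The identified nodes become inner nodes with lifetime $[0,\infty)$. The *identity* module joins each input to the corresponding output by an arc of length 0.

Append to every profile a constant coordinate equal to 0. The module $M_i$ of layer $i$ has inputs $G_{i-1}$ and outputs $G_i$, as well as a constant input and a constant output joined by an arc of length 0. For each $v\in G_i$, it has two inner nodes, each joined to $v$ by an arc of length 0:

- The first has lifetime $[\lambda_v,\rho_v)$ and is entered from every $u\in G_{i-1}$ by an arc of length $a(u,v)$.
- The second has lifetime $[\max\{\lambda_v,\rho_v\},\infty)$ and is entered from the constant input by an arc of length $\phi_v$.

Nodes with empty lifetime are omitted. This module has at most $3m$ switches, all positioned at labels. By Lemma 2,

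$$F_i(T)=F_{i-1}(T)\otimes M_i(T)\qquad(T\ge0).\tag{7}$$

For a module with $O(m)$ nodes, the product of $M(T)$ with one row or column vector takes $O(m^2)$ time, by a pass in topological order or in its reverse. We also need two larger operations.

**Lemma 4:** For a module $M$ with $O(m)$ nodes, each of the following takes $O(m^\mu)$ time.

1. Computing $\mathbf y\otimes M(T)$ for $O(m)$ given pairs $(T,\mathbf y)$.
2. *Reducing* $M$ to a range $J$, that is, constructing a module with the same matrices on $J$, the same switches in $J$, and no more inner nodes than switches in $J$.

*Proof.* Consider $O(m)$ shortest path tasks in $M$. Each has its own initial node values and its own set of nodes that paths are allowed to leave. Keep the tentative distances in a table with one row per task. Pad the number of nodes to a power of 2 and order them topologically.

To process $2k$ consecutive nodes, process the first $k$ recursively, relax all arcs from these to the last $k$, and then process the last $k$ recursively. The relaxation is a product of an $O(m)\times k$ matrix with a $k\times k$ matrix, where entries of the first matrix that belong to forbidden nodes are read as $\infty$. It costs $O((m/k)k^\mu)$. For each $k$ there are $O(m/k)$ relaxations, so the total is $\sum_kO(m^2k^{\mu-2})=O(m^\mu)$, summed over powers of 2.

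Part 1 is a special case. For part 2, keep the inputs, the outputs, and the inner nodes having a switch in $J$. Every other node is alive either throughout $J$ or nowhere in $J$. From each kept node, compute the distances to the other kept nodes, using only discarded nodes alive throughout $J$ as intermediate nodes. The finite distances are the new arc lengths. ■

### 4.2. A simplified version: all modules are known

Put $b=5m$. The margin over $3m$ will be used in section 5.

**Lemma 5:** Suppose we are given $\ell$ modules $M^1,\dots,M^\ell$, each with $O(m)$ nodes and at most $b$ switches in $[0,\infty)$, and $N$ pairs $(T,\mathbf y)$ with distinct $T\ge0$. All products $\mathbf y\otimes M^1(T)\otimes\cdots\otimes M^\ell(T)$ can be computed in $O(m^\mu\sigma\log\sigma)$ time, where $\sigma=\ell+N/m+2$.

*Proof.* Sort the pairs by $T$ and store them, at most $m$ per leaf, in a balanced binary tree with $O(\sigma)$ vertices. Every vertex $z$ has a range $J_z$ containing the parameters stored below it. The root has range $[0,\infty)$, and the ranges of the children partition that of their parent. Every internal vertex $z$ holds a module $M_z$, reduced to $J_z$, with at most $b$ switches. Initially $M_z$ is the identity.

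We call the following procedure at the root for $M^1,\dots,M^\ell$ in turn.

**Procedure APPLY$(z,M)$**

1. Reduce a copy of $M$ to $J_z$, and use it in place of $M$.
2. If $z$ is internal and $M_z$ and $M$ together have more than $b$ switches in $J_z$, then *flush* $z$: call APPLY$(z',M_z)$ for every child $z'$, and reset $M_z$ to the identity.
3. Replace each pair $(T,\mathbf y)$ stored at $z$ by $(T,\mathbf y\otimes M(T))$.
4. If $z$ is internal, replace $M_z$ by the concatenation of $M_z$ and $M$, reduced to $J_z$.

Step 2 preserves the bound of $b$ switches. After $j$ calls at the root, sending a stored vector through the modules on its leaf-to-root path has the same result as sending the original vector through $M^1,\dots,M^j$. We finish by flushing all internal vertices from the top down. The leaves then hold the answers.

Apart from its recursive calls, a call of APPLY costs $O(m^\mu)$ by Lemma 4. To count the calls, follow the at most $b\ell$ individual switches. A flush passes a switch to at most one child, so each switch enters a given height at most once and leaves it at most once. At a flush in step 2, the switches leaving $z$ and those entering $z$ together number more than $b$. Hence there are at most $2\ell$ such flushes at each height.

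There are also $O(\sigma)$ final flushes, and each flush causes $O(1)$ calls. This gives $O(\sigma\log\sigma)$ calls in all. The initial sorting fits within the stated time. ■

### 4.3. Finding the labels

In the CRP, the module $M_i$ is not known until the labels of layer $i$ have been found. For $v\in G_i$ and real $\gamma$, define

$$\theta(v,\gamma)=\min\{T:h_v(T)\le T+\gamma\}.$$

By (4) and (5), $\rho_v=\theta(v,c(v))$ and $\lambda_v=\max\{\phi_v,\theta(v,0)\}$.

**Lemma 6:** The profiles $F_0,F_1,\dots,F_n$ can be represented one after another so that:

1. While $F_{i-1}$ is represented, any $\theta(v,\gamma)$ with $v\in G_i$ can be found in $O(m^2\log n)$ time.
2. Given the labels of layer $i$, the representation can be advanced from $F_{i-1}$ to $F_i$. All $n$ advances together take $O(m^3n\log n)$ time.

*Proof.* We let the tree of Lemma 5 grow as a 2–3 tree: all leaves have the same depth, and internal vertices have two or three children. Each vertex $z$ represents a vector function $\Phi_z$ on $J_z$. It stores the pairs $(T,\Phi_z(T))$ for a set of *keys* $T\in J_z$, which includes the left endpoint of $J_z$.

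- A leaf has at most $b$ keys. Its function is constant from each key up to the next key or the end of the range.
- An internal vertex satisfies $\Phi_z(T)=\Phi_{z'}(T)\otimes M_z(T)$, where $z'$ is the child whose range contains $T$. Its keys are its left endpoint and the positions of the switches of $M_z$ in $J_z$.

The root represents the current profile. Initially it is a leaf with the single key 0. Let $H$ be the number of levels. Any one value of the current profile can be computed along a leaf-to-root path in $O(m^2H)$ time.

*Advancing.* A call APPLY$(z,M)$ now replaces $\Phi_z$ by $\Phi_z\otimes M$. The caller supplies the new function values at the positions of the switches of $M$ in $J_z$. For the call APPLY$(\text{root},M_i)$, we compute these at most $2m$ values directly, in $O(m^3H)$ time. For a call made by a flush, they are already stored at the flushed vertex. The procedure needs three additions.

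(a) After a flush, discard all keys of $z$ except its left endpoint.

(b) After step 3, add the supplied pairs to those stored at $z$.

(c) After step 4, split $z$ evenly into two vertices if it is a leaf with more than $b$ keys, or an internal vertex with more than three children.

Before a split, a leaf has at most $2b$ keys and an internal vertex has at most six children, so one split suffices. Each part keeps the keys in its range. If $z$ is internal, each part receives $M_z$ reduced to its range. The value at the new left endpoint is obtained from the child starting there by one vector product. If the root splits, we create a new root with the identity module and the key 0. These rules preserve the stated properties, and a call still costs $O(m^3)$ apart from recursion.

Every leaf key is 0 or a label. Once the first split has occurred, every leaf has at least $2m$ keys. Hence there are $O(n)$ leaves and $H=O(\log n)$. A split leaves each switch at the same height or removes it, so the bound of $2n$ flushes per height remains valid. This proves part 2.

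*Searching.* Write $\theta=\theta(v,\gamma)$. We maintain a vertex $z$, a range $J=[\alpha,\omega)\subseteq J_z$, and a column vector $\mathbf w$ such that

$$\alpha\le\theta\le\omega,\qquad h_v(T)=\Phi_z(T)\otimes\mathbf w\quad\text{for }T\in J.$$

We start at the root with $J=[0,\infty)$. The entries of $\mathbf w$ are the lengths $a(u,v)$, with $\infty$ in the constant coordinate.

To *test* a point $T$ interior to $J$, set $\omega=T$ if $h_v(T)\le T+\gamma$, and set $\alpha=T$ otherwise. We go through the keys of $z$ and test each one that is interior to the current $J$. Each test uses a stored vector and takes $O(m)$ time. Afterwards no key of $z$ is interior to $J$.

If $z$ is a leaf, then $h_v$ is constant on $J$, and

$$\theta=\min\{\omega,\ \max\{\alpha,\ h_v(\alpha)-\gamma\}\}.$$

If $z$ is internal, then $M_z$ is constant on $J$, and we replace $\mathbf w$ by $M_z(\alpha)\otimes\mathbf w$. Now $h_v=\Phi_{z'}\otimes\mathbf w$ on $J\cap J_{z'}$ for every child $z'$. Using the children's stored vectors, we test their left endpoints. This confines $J$ to the range of one child, where the search continues. Each level takes $O(m^2)$ time, which proves part 1. ■

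### 4.4. The algorithm

**Procedure FAST-CRP**

*begin*
&emsp;compute $a$ and $c$, and represent $F_0$;
&emsp;*for* $i=1,\dots,n$ *do*
&emsp;*begin*
&emsp;&emsp;*for all* $v\in G_i$ *do* set $\rho_v=\theta(v,c(v))$ and $\lambda_v=\max\{\rho_v+c(v),\theta(v,0)\}$;
&emsp;&emsp;advance from $F_{i-1}$ to $F_i$
&emsp;*end*;
&emsp;return the selection given by Lemma 3
*end*

**Theorem 1:** Procedure FAST-CRP deterministically solves the CRP on every CRP graph in $O(m^3n\log n)$ time and $O(m^2n)$ space.

*Proof.* Correctness follows from Lemmas 1, 2, and 3. By Lemma 6, the $2mn$ searches and the $n$ advances take $O(m^3n\log n)$ time. The remaining steps take $O(m^2n)$ time. The tree has $O(n)$ vertices, each of size $O(m^2)$. ■

### 4.5. Example

Let $G_1=\{u_1,u_2\}$, $G_2=\{v\}$, and $G_3=\{w\}$. Give these four nodes the $c$-values $1,3,-7,0$, and let $a(u_1,v)=-1$, $a(u_2,v)=-6$, and $a(v,w)=s\ge0$.

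The function $h_v$ equals 0 on $[1,3)$ and $-3$ on $[3,\infty)$. Lemma 2 gives $\rho_v=4$, $\phi_v=-3$, $\lambda_v=1$, and $f_v=h_v$. For $s=2$, we obtain $\lambda_w=2$, and Lemma 3 selects $u_1$. For $s=5$, we obtain $\lambda_w=3$, and it selects $u_2$. The best first choice thus depends on the last arc, and the profile keeps both options available.

## 5. A randomized algorithm that is subcubic in $m$

Fast min-plus multiplication does not by itself improve Theorem 1. The searches of one layer may visit different parts of the tree, so their vector products involve different matrices. We avoid searching by finding a small set of jumps that determines the labels of many consecutive layers.

### 5.1. Sampling the jumps

A *block* is a sequence of consecutive layers. Its *entry profile* $F$ is the profile of the preceding layer, given as a sorted list of jumps with their vectors.

For a nonempty set $Q$ of jumps of $F$, take as initial states the triples $(u,q,f_u(q))$ with $q\in Q$ and $f_u(q)<\infty$. Denote their profile by $F|Q$. Its value at $T$ is $F(q)$ for the largest $q\in Q$ with $q\le T$, and is infinite if there is none. If $Q$ contains all jumps, then $F|Q=F$.

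For any label $\xi$ of the block, write $\xi(Q)$ for its value under these initial states. By Definition 4,

$$\xi(Q)=\min_{q\in Q}\xi(\{q\}).\tag{8}$$

A jump $q$ *violates* $Q$ if adding it to $Q$ changes some label of the block. Let $U(Q)$ be the set of such jumps.

**Lemma 7:** Let the block have $\ell$ layers and let $F$ have $N$ jumps.

1. The profiles $F$ and $F|(Q\cup U(Q))$ give the same labels in the block.
2. If $Q$ is formed by $s$ independent uniform draws, the expected size of $U(Q)$ is at most $2m\ell N/s$.

*Proof.* Fix a label $\xi$. A jump $q$ minimizing $\xi(\{q\})$ either satisfies $\xi(\{q\})=\xi(Q)$ or violates $Q$. Together with (8), this proves part 1.

Now order the jumps by $\xi(\{q\})$. The jump in position $t$ can lower $\xi(Q)$ only if none of the first $t$ jumps was drawn. The expected number of jumps that lower $\xi(Q)$ is thus at most $\sum_{t=1}^N(1-t/N)^s\le N/(s+1)$. Summing over the $2m\ell$ labels proves part 2. ■

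**Lemma 8:** Given the labels for $Q$, the set $U(Q)$ can be found in $O(m^\mu\sigma\log\sigma)$ time, where $\sigma=\ell+N/m+2$.

*Proof.* Fix a jump $q\notin Q$. Unprimed labels and functions $f_v,h_v$ refer to $Q$, and primed ones to $Q\cup\{q\}$. Send $F(q)$, at parameter $q$, through the layer modules built from the labels for $Q$. Let $y_v$ be the resulting value at $v\in G_i$, and put $\eta_v=\min_{u\in G_{i-1}}\{y_u+a(u,v)\}$. We claim that $q$ violates $Q$ if and only if some node $v$ of the block satisfies

$$\text{(A) }\ q<\rho_v\text{ and }\eta_v<\phi_v,\qquad\text{or}\qquad\text{(B) }\ \max\{q,\eta_v,\phi_v\}<\lambda_v.$$

Consider the following property of the nodes $u$ of a layer:

$$f'_u(q)=y_u,\qquad f'_u(T)=\begin{cases}f_u(T)&\text{if }T<q,\\ \min\{f_u(T),y_u\}&\text{if }T\ge q.\end{cases}\tag{9}$$

It holds in the layer preceding the block. Suppose it holds in layer $i-1$, and let $v\in G_i$. Then $h'_v(q)=\eta_v$, and $h'_v$ equals $h_v$ before $q$ and $\min\{h_v,\eta_v\}$ from $q$ onward. By (4),

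$$\rho'_v=\min\{\rho_v,\ \max\{q,\eta_v-c(v)\}\}.$$

So $\rho_v$ changes exactly when (A) holds. If it does not change, (5) gives

$$\lambda'_v=\min\{\lambda_v,\ \max\{q,\eta_v,\phi_v\}\}.$$

Hence a label of $v$ changes exactly when (A) or (B) holds.

Suppose now that no label of layer $i$ changes. Then both sets give the same module $M_i$, so $f'_v(q)=y_v$, and $f'_v=f_v$ before $q$. For $T\ge\max\{q,\lambda_v\}$, equation (6) gives

$$f'_v(T)=\min\{f_v(T),\ \max\{\eta_v,\phi_v\}\}.$$

If $q\ge\lambda_v$, the second term equals $y_v$. If $q<\lambda_v$, then $y_v=\infty$, and the failure of (B) gives $\max\{\eta_v,\phi_v\}\ge\lambda_v\ge f_v(T)$. For $q\le T<\lambda_v$, both sides of (9) are infinite. Thus (9) holds in layer $i$.

By induction, (A) or (B) holds in the first layer where a label changes. If no label changes, neither holds anywhere. This proves the claim.

To check the claim for all jumps together, add to each layer module an *alarm* input and output, joined by an arc of length 0. For each $v$, add the following inner nodes, each entered from every $u\in G_{i-1}$ by an arc of length $a(u,v)$:

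- a node with lifetime $[0,\rho_v)$ and an arc of length $-\phi_v$ to the alarm output;
- if $\phi_v<\lambda_v$, a node with lifetime $[0,\lambda_v)$ and an arc of length $-\lambda_v$ to the alarm output.

Start the alarm coordinate at 0. Its final value is negative exactly when (A) or (B) holds somewhere. The enlarged modules have at most $5m=b$ switches, so Lemma 5 applies. ■

### 5.2. The algorithm

Put $k=2^{\lceil\sqrt{\log_2n}\rceil}$, $r=\lceil\log_kn\rceil$, and $N_j=32mk^{j+1}$. A *level-$j$ problem* asks for the labels of a block of at most $k^j$ layers, given an entry profile $F$ with at most $N_j$ jumps.

A level-0 problem has one layer. We compute all values $h_v(q)$ at the jumps by $O(k)$ products of order $m$. The labels then follow from $\theta(v,\gamma)=\min_q\max\{q,h_v(q)-\gamma\}$. This takes $O(km^\mu)$ time. For $j\ge1$, we proceed as follows.

**Procedure SAMPLE-CRP (level $j$)**

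*begin*
&emsp;divide the block into at most $k$ subblocks of at most $k^{j-1}$ layers;
&emsp;set $s=N_{j-1}/2$;
&emsp;*for* each subblock, from first to last, *do*
&emsp;*begin*
&emsp;&emsp;*repeat*
&emsp;&emsp;&emsp;form $Q$ by $s$ independent uniform draws from the jumps of $F$;
&emsp;&emsp;&emsp;compute the labels of the subblock for $F|Q$ recursively;
&emsp;&emsp;&emsp;compute $U(Q)$ by Lemma 8
&emsp;&emsp;*until* $|U(Q)|\le s$;
&emsp;&emsp;compute the labels for $F|(Q\cup U(Q))$ recursively, and record them;
&emsp;&emsp;replace $F$ by the profile of the last layer of the subblock
&emsp;*end*
*end*

The replacement of $F$ uses Lemma 5. We evaluate (7) across the subblock at the old jumps and at the recorded labels, and discard the points that are no longer jumps. By Corollary 1, no jump is missed.

**Theorem 2:** Suppose that the min-plus product of two real matrices of order $t$ can be computed without error in expected time $O(t^\mu)$, where $2<\mu\le3$. Then the CRP can be solved on every CRP graph, without error, in expected time

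$$m^\mu\,n\,2^{O(\sqrt{\log n})}.$$

*Proof.* Finding all labels is a level-$r$ problem. Every recursive call receives at most $2s=N_{j-1}$ jumps. By Lemma 7, Corollary 1, and induction, the recorded labels are correct. Lemma 3 then yields an optimal selection.

During a level-$j$ call, $F$ has at most $N_j+2mk^j\le2N_j$ jumps. Since $s=16mk^j$, Lemma 7 bounds the expected size of $U(Q)$ by

$$\frac{2mk^{j-1}\cdot2N_j}{s}=8mk^j=\frac s2.$$

By Markov's inequality, each round of the repeat loop is the last with probability at least $1/2$, whatever happened earlier. Each subblock therefore causes at most three recursive calls in expectation.

Let $C_j$ be the worst-case expected time of a level-$j$ call. Every application of Lemma 5 or 8 at this level has $\sigma=O(k^{j+1})$ and $\log\sigma=O(\log n)$. Hence

$$C_j\le3kC_{j-1}+O(k^{j+2}m^\mu\log n),\qquad C_0=O(km^\mu).$$

It follows that $C_r=O(3^rk^{r+2}m^\mu\log n)$. Finally, $k^r\le kn$, and both $k$ and $3^r$ are $2^{O(\sqrt{\log n})}$. ■

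Alman and Vassilevska Williams (2026, Theorem 2) compute the min-plus product of real matrices of order $t$ by a Las Vegas algorithm in expected time $O(t^{2.998})$. Their only operations on reals are additions, subtractions, and comparisons.

**Corollary 2:** The CRP can be solved by a Las Vegas algorithm in expected time $O(m^{2.998}n^{1+o(1)})$.

Faster products carry over directly. For example, the $O(t^{2.9929729})$ bound in the preprint of Barouch Essayag and Zabokritskiy (2026, Theorem 1.1) replaces 2.998 by 2.993.

## 6. Lower bounds for the network model

Any real data $a$ and $c$ in recursion (2) can be realized by a CRP graph. Give length 0 to all arcs entering place nodes. For $v\in G_i$ with $i\ge2$, put $d(p_{i-1},v)=c(v)$ and $d(u,v)=\max\{a(u,v),c(v)\}$. For $v\in G_1$, put $d(p_0,v)=\max\{a(g_0,v),c(v)\}$. Then (1) holds and $P_{n+1}=0$. Every reachable state has $y\le x$, so raising $a(u,v)$ to $c(v)$ does not affect (2).

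If nonnegative lengths are wanted, a common constant can be added to all arcs. This preserves (1) and shifts all makespans equally.

Both lower bounds come from the following construction.

**Lemma 9:** Let $\Gamma$ be a weighted digraph on layers $1,\dots,n$, with arcs only from each layer to the next. Suppose every path has weight in $[-B,B]$. Let there be disjoint sets of *entries*, which have no entering arcs, and *exits*, which have no leaving arcs. Assume that layer $n$ contains only exits and that some entry can reach some exit. Let each entry $u$ carry a number $\alpha_u\in[0,E]$, and each exit $v$ a number $\beta_v\in[0,E]$. Then there is a CRP graph with optimal value

$$E+\min\ \max\{\alpha_u-\beta_v,\ \beta_v-\alpha_u+W\},\tag{10}$$

where the minimum is over all paths from an entry $u$ to an exit $v$, and $W$ is the weight of the path. Its grip nodes are the nodes of $\Gamma$, one *waiting* node in each layer before the last entry, and one *finished* node in each layer after the first exit.

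*Proof.* Regard $g_0$ as a waiting node. Set $c=0$ at waiting and finished nodes, $c(u)=\alpha_u$ at entries, $c(v)=E-\beta_v$ at exits, and $c=-2E-2B$ elsewhere.

The following arcs between consecutive layers are *permitted*. Arcs from a waiting node to a waiting node or an entry have $a=0$. So do arcs from an exit or a finished node to a finished node. For an arc of $\Gamma$, the value of $a$ is its weight, decreased by $2\alpha_u+B$ if it leaves an entry $u$, and increased by $E+B+\beta_v$ if it enters an exit $v$. All other arcs have $a=4E+3B+1$.

A selection using only permitted arcs waits, follows a path from an entry $u$ to an exit $v$, and then stays at finished nodes. At $u$, we have $x=y=\alpha_u$. At an intermediate node reached by a prefix of weight $W'$, induction gives $x=\alpha_u$ and $y=W'-\alpha_u-B$, because this value of $y$ lies between $\alpha_u-2E-2B$ and 0. At $v$, recursion (2) gives

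$$x=y=E+\max\{\beta_v-\alpha_u+W,\ \alpha_u-\beta_v\}\le2E+B,$$

and finished nodes preserve this value.

Every reachable state has $y\ge-2E-2B$. Using an arc that is not permitted therefore forces $x_n\ge2E+B+1$, and cannot be optimal. ■

**Theorem 3:**

1. Every algebraic computation tree that finds the optimal value for all CRP graphs with $n$ grip layers of at most three nodes each has depth $\Omega(n\log n)$.
2. Detecting a triangle of negative weight in a simple graph with $m$ vertices and integer edge weights reduces in $O(m^2)$ time to a CRP with $n=4$ and $m$ grip nodes per layer.

*Proof.*

1. Deciding whether two sets of reals $\{\alpha_1,\dots,\alpha_N\}$ and $\{\beta_1,\dots,\beta_N\}$ intersect requires algebraic computation trees of depth $\Omega(N\log N)$ (Ben-Or 1983). Translate the numbers so that they are nonnegative, and let $E$ be their maximum.

   Take $n=2N+1$ and a path $o_2,\dots,o_{2N}$ with $o_i$ in layer $i$. For $1\le i\le N$, put an entry with number $\alpha_i$ in layer $i$, with an arc to $o_{i+1}$. For $1\le j\le N$, put an exit with number $\beta_j$ in layer $N+j+1$, with an arc from $o_{N+j}$. All weights are 0.

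   Lemma 9 produces, in $O(N)$ operations, a CRP graph with at most three grip nodes per layer and optimal value $E+\min_{i,j}|\alpha_i-\beta_j|$. This value equals $E$ exactly when the sets intersect. For even $n$, append a layer with one finished node.

2. We may assume that the graph has an edge. Take four copies of its vertex set $\{1,\dots,m\}$ and join consecutive copies according to its weighted edges. Add 1 to the weights of the arcs leaving the first copy, and let $B$ bound all absolute path weights. Make the first copy the entries and the last copy the exits, with $\alpha_i=\beta_i=i(B+1)$ and $E=m(B+1)$. No extra grip nodes are needed.

   For a path from $i$ to $j\ne i$, the maximum in (10) is at least 1. A path from $i$ to $i$ corresponds to a triangle, say of weight $\Delta$, and the maximum is $\max\{0,\Delta+1\}$. The optimal value therefore equals $E$ exactly when a negative triangle exists. ■

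Theorems 1 and 3 show that the CRP has complexity $\Theta(n\log n)$ in the algebraic computation tree model, for every fixed $m\ge3$.

Vassilevska Williams and Williams (2018) proved that a truly subcubic algorithm for negative triangles yields one for the min-plus product of matrices with polynomially bounded integer entries. By part 2, any CRP algorithm with running time $O(m^{3-\varepsilon}n^C)$, for constants $\varepsilon>0$ and $C$, would thus yield a truly subcubic product of this kind.

## 7. Conclusions

Two labels per grip node suffice to solve the component retrieval problem, and they can be computed without examining all pairs of layers. This lowers the $O(m^3n^2)$ bound of Crama et al. (1996) to $O(m^3n\log n)$ deterministically, and to $O(m^{2.998}n^{1+o(1)})$ in expectation, with no additional assumption on the arc lengths. For fixed $m\ge3$, the first bound is optimal among algebraic computation trees.

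The best exponent of $m$ lies between those of negative triangle detection and the min-plus product, and we have not determined it. We also leave open whether the special arc lengths of actual placement machines allow a smaller one.
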